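\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}

\begin{document}

\title{Spanning Clusters in Matrix-Weighted Consensus:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Trinh and Ahn that a fixed undirected network with symmetric positive semidefinite weights reaches average consensus if and only if it is spanned by a cluster. Their clusters are built by a test on the nullspaces of paths. With that test the theorem is false. One implication fails if the nullspace of a path is the union of its edge nullspaces, as printed, and the other fails if it is their sum. We replace paths by matrix-valued flows and prove the resulting equivalence for every such network, using one summation identity and one linear equation. We also prove the valid implication under each reading of the path test, and the original equivalence when the weights commute.
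\end{abstract}

\section{Introduction}
\label{sec:1}
\IEEEPARstart{C}{onsensus} on an undirected graph with positive scalar weights is decided by paths: the agents converge to their average from every initial state exactly when the graph is connected \cite{Olfati}. With matrix weights the question is more delicate, because an edge may ignore some directions of disagreement.

Given $n$ agents with states $\m{x}_u\in\mb{R}^d$, the matrix-weighted protocol is
\begin{equation}\label{eq:protocol}
\dot{\m{x}}_u=\sum_{v=1}^n\m{A}_{uv}(\m{x}_v-\m{x}_u),\qquad u=1,\ldots,n,
\end{equation}
where the constant matrices $\m{A}_{uv}=\m{A}_{vu}$ are symmetric and positive semidefinite. Trinh and Ahn \cite{TA} gave an algebraic condition for average consensus (their Theorem~2) and a procedure that merges vertices into clusters by testing the nullspaces of paths. Their main result, Theorem~4, asserts that average consensus is equivalent to the existence of a spanning cluster.\footnote{All statements about \cite{TA} refer to the arXiv text. No claim is made about the wording of the journal version \cite{TNLA}.}

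In the later literature, the same authors \cite{Warshall} define the nullspace of a path as a sum instead of a union, and prove by telescoping that the test is sufficient for two agents to agree. Their Example~1 shows that it is not necessary, although the pair missed there is recovered after a merge. Pan et al.\ \cite{Pan} iterate the path test and state a necessary and sufficient condition under further assumptions. Before these works, Tuna \cite{Tuna} remarked that paths and trees are inadequate for semidefinite weights, and characterized the connectivity of a pair of vertices by the nonsingularity of a matrix-valued effective conductance. This is the closest exact criterion to ours. Matrix-valued flows and potentials were used by Barooah and Hespanha \cite{BH} for positive definite weights.

In this paper, we do not prove \cite[Theorem~4]{TA} as printed, since it is false (Example~\ref{ex:K4}). We prove it after changing one definition: the test ranges over flows, of which paths are a special case. The merging procedure, the class of networks and both implications are retained (Theorem~\ref{thm:main}). For the path test itself, we prove one implication under each reading, and both when the weights commute (Theorem~\ref{thm:paths}).

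The proof combines the telescoping idea of \cite{Warshall} with the electrical idea of \cite{Tuna,BH}, but relies on no result from those papers or from \cite{TA}. Its only tool is the spectral theorem for symmetric matrices. The Lyapunov functions, LaSalle's principle and the tree decompositions of the incidence matrix in \cite{TA} are not needed, and neither is an effective conductance.

The paper proceeds as follows. Section~\ref{sec:2} defines the tests, and Section~\ref{sec:3} proves the algebraic condition. Section~\ref{sec:4} contains the cluster theorems and the counterexample. Section~\ref{sec:5} gives two applications, and Section~\ref{sec:6} concludes.

\subsection{Notations}
We write $\m{I}_d$ for the identity matrix, $\m{1}_n$ for the all-ones vector, $\otimes$ for the Kronecker product and $\delta_{uv}$ for the Kronecker delta. The $u$-th block of $d$ rows of a vector or matrix $\m{Y}$ is $\m{Y}_u$. An intersection of an empty family of subsets of $\mb{R}^d$ is $\mb{R}^d$.

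\section{Preliminaries and Problem Formulation}
\label{sec:2}
\subsection{The Graph and the Protocol}
Let $\mc{G}$ be a simple undirected graph with vertex set $\mc{V}=\{1,\ldots,n\}$, edge set $\mc{E}$ and weights as in \eqref{eq:protocol}, where $\m{A}_{uv}=\m{0}$ for nonadjacent $u,v$. Sums over $\mc{E}$ count each edge once. Put $\mc{K}_{uv}=\ker\m{A}_{uv}$. The protocol reads $\dot{\m{x}}=-\m{L}\m{x}$, where the Laplacian $\m{L}$ is the symmetric matrix given by
\begin{equation}\label{eq:L}
(\m{L}\m{x})_u=\sum_v\m{A}_{uv}(\m{x}_u-\m{x}_v).
\end{equation}
The consensus space is $\mc{R}=\{\m{1}_n\otimes\m{c}:\m{c}\in\mb{R}^d\}$.

\begin{Definition}[Consensus]
Agents $i$ and $j$ \emph{agree} if $\m{x}_i(t)-\m{x}_j(t)\to\m{0}$ for every initial state. \emph{Average consensus} is achieved if, for every initial state, all $\m{x}_i(t)$ tend to $\frac1n\sum_u\m{x}_u(0)$.
\end{Definition}

\subsection{Paths, Flows and Clusters}
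Let $\mc{C}\subset\mc{V}$ be nonempty and let $i\notin\mc{C}$. A \emph{path from $i$ to $\mc{C}$} is a simple path $\mc{P}$ that starts at $i$ and meets $\mc{C}$ exactly in its last vertex. Its nullspace has two readings:
\[
\mc{N}^{\cup}(\mc{P})=\bigcup_{(u,v)\in\mc{P}}\mc{K}_{uv},
\qquad
\mc{N}^{+}(\mc{P})=\sum_{(u,v)\in\mc{P}}\mc{K}_{uv}.
\]
The first is printed in \cite{TA}, and the second is used in \cite{Warshall,Pan}.

\begin{Definition}[Flow]
A \emph{flow from $i$ to $\mc{C}$} is a family $\m{F}$ of $d\times d$ matrices $\m{F}_{uv}=-\m{F}_{vu}$, zero for nonadjacent $u,v$, such that
\begin{equation}\label{eq:flow}
\sum_v\m{F}_{uv}=\delta_{ui}\m{I}_d\qquad\text{for all }u\notin\mc{C}.
\end{equation}
Its nullspace is $\mc{N}(\m{F})=\sum_{(u,v)\in\mc{E}}\m{F}_{uv}\mc{K}_{uv}$, the sum of the images of the $\mc{K}_{uv}$ under the $\m{F}_{uv}$.
\end{Definition}

We say that $i$ passes the \emph{union test}, the \emph{sum test} or the \emph{flow test} for $\mc{C}$ if, respectively,
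\[
\bigcap_{\mc{P}}\mc{N}^{\cup}(\mc{P})=\{\m{0}\},\qquad
\bigcap_{\mc{P}}\mc{N}^{+}(\mc{P})=\{\m{0}\},\qquad
\bigcap_{\m{F}}\mc{N}(\m{F})=\{\m{0}\},
\]
where $\mc{P}$ and $\m{F}$ run over all paths and all flows from $i$ to $\mc{C}$. Sending $\m{I}_d$ along a path $\mc{P}$ gives a flow with nullspace $\mc{N}^{+}(\mc{P})$. Hence a vertex that passes the sum test also passes the flow test.

\begin{Definition}[Clusters, following {\cite[Algorithm~1]{TA}}]\label{def:cluster}
Fix one of the tests. Start with the partition of $\mc{V}$ into the connected components formed by the positive definite edges, that is, into the vertex sets of the maximal positive trees. As long as a vertex of one block passes the test for another block, merge the two blocks. The final blocks are the \emph{clusters}. If there is only one, $\mc{G}$ is \emph{spanned by a cluster}.
\end{Definition}

There are at most $n-1$ merges. All results below hold for every order of merging.

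\section{Algebraic Condition for Consensus}
\label{sec:3}
This section reduces the dynamics to $\ker\m{L}$ and recovers \cite[Theorem~2]{TA}. The arguments are standard (compare \cite{Tuna,Pan}) and are included for completeness.

\begin{Lemma}[Equilibria]\label{lem:ker}
The matrix $\m{L}$ is positive semidefinite, and $\m{x}\in\ker\m{L}$ if and only if $\m{x}_u-\m{x}_v\in\mc{K}_{uv}$ on every edge.
\end{Lemma}
\begin{IEEEproof}
By \eqref{eq:L}, $\m{x}^T\m{L}\m{x}=\sum_{(u,v)\in\mc{E}}\|\m{A}_{uv}^{1/2}(\m{x}_u-\m{x}_v)\|^2\ge0$. If $\m{L}\m{x}=\m{0}$, every term vanishes, so $\m{x}_u-\m{x}_v\in\mc{K}_{uv}$. The converse is immediate from \eqref{eq:L}.
\end{IEEEproof}

\begin{Theorem}[Algebraic condition]\label{thm:alg}
Every solution of \eqref{eq:protocol} converges exponentially to the orthogonal projection of $\m{x}(0)$ onto $\ker\m{L}$. Consequently, $i$ and $j$ agree if and only if $\m{x}_i=\m{x}_j$ for all $\m{x}\in\ker\m{L}$, and average consensus is achieved if and only if $\ker\m{L}=\mc{R}$.
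\end{Theorem}
\begin{IEEEproof}
Expand $\m{x}(0)$ in an orthonormal eigenbasis of $\m{L}$. At time $t$, a component with eigenvalue $\lambda\ge0$ has been multiplied by $e^{-\lambda t}$. This proves the first claim, and shows that the possible limits are exactly the vectors of $\ker\m{L}$. Finally, replacing every state by the average is the orthogonal projection onto $\mc{R}$, and two orthogonal projections coincide exactly when their ranges do.
\end{IEEEproof}

\section{Graph Conditions for Consensus and Clustering}
\label{sec:4}
We can now prove the corrected spanning cluster theorem.

\begin{Theorem}[Spanning cluster]\label{thm:main}
Let $\mc{G}$ be any fixed undirected graph with symmetric positive semidefinite weights, and form its clusters with the flow test. Two agents lie in the same cluster if and only if they agree. In particular, average consensus is achieved if and only if $\mc{G}$ is spanned by a cluster, and the convergence is then exponential.
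\end{Theorem}
\begin{IEEEproof}
(Agents in one cluster agree). Let $\m{x}\in\ker\m{L}$. By Lemma~\ref{lem:ker}, $\m{x}_u=\m{x}_v$ on every positive definite edge, so $\m{x}$ is constant on each initial block. Suppose that $\m{x}$ has the constant value $\m{c}$ on a block $\mc{C}$. For any flow $\m{F}$ from $i$ to $\mc{C}$, \eqref{eq:flow} and $\m{F}_{uv}=-\m{F}_{vu}$ give
\begin{equation}\label{eq:key}
\m{x}_i-\m{c}=\sum_u\Big(\sum_v\m{F}_{uv}\Big)(\m{x}_u-\m{c})
=\sum_{(u,v)\in\mc{E}}\m{F}_{uv}(\m{x}_u-\m{x}_v)\in\mc{N}(\m{F}).
\end{equation}
Thus $\m{x}_i=\m{c}$ if $i$ passes the test for $\mc{C}$. By induction, $\m{x}$ is constant on every block after every merge. Theorem~\ref{thm:alg} shows that the agents of a cluster agree.

(Agents that agree lie in one cluster). Let $i\ne j$ agree, and let $\m{B}\in\mb{R}^{dn\times d}$ have blocks $\m{B}_u=(\delta_{ui}-\delta_{uj})\m{I}_d$. Then $\m{B}^T\m{x}=\m{x}_i-\m{x}_j=\m{0}$ for all $\m{x}\in\ker\m{L}$. The range of the symmetric matrix $\m{L}$ is $(\ker\m{L})^{\perp}$, so the equation $\m{L}\m{Y}=\m{B}$ has a solution. Put
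\[
\m{F}_{uv}=(\m{Y}_u-\m{Y}_v)^T\m{A}_{uv}.
\]
Then $\m{F}_{uv}=-\m{F}_{vu}$ and, by \eqref{eq:L}, $\sum_v\m{F}_{uv}=\m{B}_u^T$. So $\m{F}$ is a flow from $i$ to any set that contains $j$ but not $i$. Moreover, $\mc{N}(\m{F})=\{\m{0}\}$, since $\m{A}_{uv}$ annihilates $\mc{K}_{uv}$. The merging therefore cannot stop with $i$ and $j$ in different blocks.

Finally, by Theorem~\ref{thm:alg}, all pairs agree exactly when $\ker\m{L}=\mc{R}$, that is, when average consensus is achieved. The same theorem gives the exponential convergence.
\end{IEEEproof}

The next result gives the parts of \cite[Theorem~4]{TA} that we can prove with paths alone.

\begin{Theorem}[Path tests]\label{thm:paths}
Let $\mc{G}$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] If $\mc{G}$ is spanned by a cluster under the sum test, then average consensus is achieved.
\item[(ii)] If average consensus is achieved, then $\mc{G}$ is spanned by a cluster under the union test.
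\item[(iii)] Suppose that every $\mc{K}_{uv}$ is spanned by a subset of one fixed basis of $\mb{R}^d$, as happens when the weights commute. Then the two tests coincide, and under either of them average consensus is achieved if and only if $\mc{G}$ is spanned by a cluster.
\end{itemize}
\end{Theorem}
\begin{IEEEproof}
(i) Every merge allowed by the sum test is allowed by the flow test, so Theorem~\ref{thm:main} applies.

(ii) Suppose that the merging stops with more than one block. Then some $i$ fails the union test for some block $\mc{C}$, so there is a vector $\m{w}\ne\m{0}$ that lies in $\mc{N}^{\cup}(\mc{P})$ for every path $\mc{P}$ from $i$ to $\mc{C}$. Delete all edges with $\m{w}\in\mc{K}_{uv}$, and let $\mc{S}$ be the component of $i$ in what remains. Every path from $i$ to $\mc{C}$ has lost an edge, so $\mc{S}\cap\mc{C}=\emptyset$. Set $\m{x}_u=\m{w}$ on $\mc{S}$ and $\m{x}_u=\m{0}$ elsewhere. The difference $\m{x}_u-\m{x}_v$ across an edge is either $\m{0}$ or $\pm\m{w}$, and in the latter case the edge was deleted. By Lemma~\ref{lem:ker}, $\m{x}\in\ker\m{L}\setminus\mc{R}$, so average consensus fails.

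(iii) Commuting symmetric matrices have a common eigenbasis, which has the stated property. Given any basis with this property, $\mc{N}^{+}(\mc{P})$ is spanned by the basis vectors that lie in $\mc{N}^{\cup}(\mc{P})$. Hence $\bigcap_{\mc{P}}\mc{N}^{+}(\mc{P})$ is spanned by the basis vectors that lie in $\bigcap_{\mc{P}}\mc{N}^{\cup}(\mc{P})$. It also contains the latter set, so one intersection is $\{\m{0}\}$ exactly when the other is. Now combine (i) and (ii).
\end{IEEEproof}

For general weights, the converses of (i) and (ii) are both false.

\begin{Example}\label{ex:K4}
For $s\ne0$, let $\mc{G}_s$ be the complete graph on four vertices with $d=2$ and
\[
\m{A}_{12}=\m{A}_{34}=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
\m{A}_{14}=\m{A}_{23}=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
\m{A}_{13}=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad
\m{A}_{24}=\begin{bmatrix}s^2&-s\\-s&1\end{bmatrix}.
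\]
The nullspaces are the lines spanned by $[1,0]^T$, $[0,1]^T$, $[1,1]^T$ and $[1,s]^T$, respectively. Two edges with a common vertex have different lines. No edge is positive definite, so the initial blocks are singletons.

\emph{The sum test never merges.} A path from $i$ to $\{j\}$ with at least two edges has $\mc{N}^{+}(\mc{P})=\mb{R}^2$. The intersection over all paths is therefore $\mc{K}_{ij}\ne\{\m{0}\}$.

\emph{The union test always merges.} If $\mc{C}$ contains two vertices $j$ and $k$, the paths $ij$ and $ik$ give $\mc{K}_{ij}\cap\mc{K}_{ik}=\{\m{0}\}$. If $\mc{C}=\{j\}$, take a third vertex $k$. The paths $ij$ and $ikj$ give $\mc{K}_{ij}\cap(\mc{K}_{ik}\cup\mc{K}_{kj})=\{\m{0}\}$.

\emph{Average consensus is achieved exactly when $s\ne-1$.} We solve the conditions of Lemma~\ref{lem:ker}, after a translation that makes $\m{x}_1=\m{0}$. The edges $12$, $14$, $23$ and $34$ say that
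\[
\m{x}_2=[a,0]^T,\qquad \m{x}_3=[a,b]^T,\qquad \m{x}_4=[0,b]^T
\]
for some $a,b$. The edge $13$ says that $b=a$, and then the edge $24$ says that $(1+s)a=0$. A nonzero solution exists exactly when $s=-1$.

Thus $\mc{G}_{-1}$ is spanned by a cluster under the union test but does not achieve average consensus, while $\mc{G}_2$ achieves average consensus but has four clusters under the sum test.
\end{Example}

\begin{Remark}
The proof of \cite[Theorem~3]{TA}, on which \cite[Theorem~4]{TA} rests, needs both readings. The claim that an equilibrium difference lies in the nullspace of every path is valid for the sum. The claim that a failed test yields an equilibrium with disagreement is valid for the union. The weights in \cite[Example~1]{TA} are diagonal, so the two tests coincide there.
\end{Remark}

The same example shows that no other arrangement of unions and sums can repair the theorem.

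\begin{Corollary}\label{cor:no}
Consider a rule that knows $(\mc{V},\mc{E})$ and $d$, and inspects the weights only through the dimensions of, and inclusions between, sets built from the $\mc{K}_{uv}$ by unions, intersections and sums. No such rule decides average consensus on all graphs, even for $n=4$ and $d=2$.
\end{Corollary}
\begin{IEEEproof}
In both $\mc{G}_2$ and $\mc{G}_{-1}$, the edge nullspaces are four distinct lines $\ell_1,\ldots,\ell_4$, indexed by the edges in the same way. Every set built from them is either $\mb{R}^2$ or $\{\m{0}\}\cup\bigcup_{k\in J}\ell_k$ with $J\subseteq\{1,2,3,4\}$. Distinct lines meet in $\{\m{0}\}$ and sum to $\mb{R}^2$, so a given expression yields $\mb{R}^2$ in both graphs or the same $J$ in both. The rule thus gives the same answer on the two graphs, but only $\mc{G}_2$ achieves average consensus.
\end{IEEEproof}

Table~\ref{tab:1} compares the three tests.

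\begin{table}[h]
\centering
\caption{Implications valid for all symmetric positive semidefinite weights.}
\label{tab:1}
\begin{tabular}{|l|c|c|}
\hline
Test & Spanning cluster $\Rightarrow$ consensus & Consensus $\Rightarrow$ spanning cluster\\ \hline
Union & No ($\mc{G}_{-1}$) & Yes\\ \hline
Sum & Yes & No ($\mc{G}_2$)\\ \hline
Flow & Yes & Yes\\ \hline
\end{tabular}
\end{table}

\section{Applications}
\label{sec:5}
\subsection{Clustered consensus}
Form the clusters with the flow test. By Theorems~\ref{thm:alg} and~\ref{thm:main}, the linear map $\m{x}(0)\mapsto\lim_{t\to\infty}(\m{x}_i(t)-\m{x}_j(t))$ is zero if and only if $i$ and $j$ lie in the same cluster. Hence, for all initial states outside a finite union of proper subspaces, each cluster converges to one point and different clusters converge to different points.

\subsection{Bearing-constrained formations}
The bearing-based control law considered in \cite[Section~V-B]{TA} is \eqref{eq:protocol} with weights $\m{I}_d-\m{g}_{uv}\m{g}_{uv}^T$, where the unit vector $\m{g}_{uv}$ is the desired direction of the edge. Up to positive factors, the weights of $\mc{G}_s$ have this form. The graph $\mc{G}_{-1}$ prescribes the sides and diagonals of a square, and tilting one diagonal makes the formation collapse to a point. Such collapse is well known in the theory of direction networks and parallel redrawings \cite{Whiteley,ST}, to which the geometry of Example~\ref{ex:K4} belongs.

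For $s\ne-1$, a single flow from $2$ to $\{1\}$ certifies that agents $1$ and $2$ meet. Take the first rows of $(1+s)\m{F}_{uv}$ to be
\[
\begin{array}{c|cccccc}
uv&21&23&24&31&34&41\\ \hline
\text{first row}&[0,1]&[1,0]&[s,-1]&[1,-1]&[0,1]&[s,0]
\end{array}
\]
and let the second row of $\m{F}_{uv}$ be $[0,1]$ for $uv=21$ and zero on the other five edges. The net outflow is $\m{I}_2$ at vertex $2$ and zero at vertices $3$ and $4$. Every row annihilates the nullspace of its edge, so $\mc{N}(\m{F})=\{\m{0}\}$.

\section{Conclusion}
\label{sec:6}
In this paper, the spanning cluster theorem of \cite{TA} was shown to fail under both readings of its path test, and to hold as printed for commuting weights. With flows in place of paths, it holds for every fixed undirected graph with symmetric positive semidefinite weights. One direction follows from the identity \eqref{eq:key}, and the other from solving $\m{L}\m{Y}=\m{B}$.

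A flow with zero nullspace can be verified locally, at each vertex and each edge. Our construction of one requires a global linear solve, so no computational advantage over finding $\ker\m{L}$ is claimed. A natural further problem is to describe the graphs on which the sum test is exact for every choice of weights.

\end{document}
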